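# How Fast Can a Parallel Decoder Mix? Optimal Step Counts from Wyner's Common Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative masked language models refine a draft by repeatedly resampling all of its tokens in parallel. Li et al. (2024) identified the Markov chains that Transformers can implement in this way: those whose transitions are product distributions. We determine how fast the best chain in this class can mix. For every stationary ergodic source, the optimal number of steps is $H/(H-C)$ up to rounding, where $H$ is the entropy rate and $C$ is the rate of Wyner's common information among the tokens. This number does not grow with the sequence length. It is at least the ratio of the optimal autoregressive loss to the optimal masked-prediction loss, and it is comparable to that ratio for Markov sources. For sources with independent blocks and full support, we also determine the optimum when the target must be exactly stationary. The formula changes: a target that can be approximated in two steps may need arbitrarily many. Finally, for mixtures of two sources, we find a sharp threshold on the entropy difference between the modes, beyond which every parallel decoder has a bottleneck.

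## 1 Introduction

A generative masked language model (GMLM) produces text by iterative refinement. A network reads the current draft and outputs a distribution for each position. The next draft is sampled from these distributions independently across positions. Repeating this step defines a Markov chain on sequences.

Li et al. (2024) proved two facts about this procedure:

1. *Representation:* Sufficiently large Transformers implement the chains whose transitions are product distributions, and no others.
2. *Speed:* One such chain, the independent parallel sampler, can take exponentially long in the clique size to find the main mode of an Ising model with a strongly coupled clique.

The second fact concerns one chain, but the first makes a very large class available. In particular, a decoder can use randomness stored in the current draft to coordinate the tokens of the next one. This suggests three questions:

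- **(Q1)** Given a target distribution, what is the smallest mixing time of *any* chain with product transitions?
- **(Q2)** Does it cost more to preserve the target exactly, as a Gibbs sampler does?
- **(Q3)** When do multiple modes slow down every such chain?

**Our contributions.** The answers depend on the largest average entropy of the components when the target is written as a mixture of product distributions. We call this quantity $R$. It equals the entropy $H$ minus Wyner's common information.

- The **optimal number of steps** is $H/R$, up to rounding, for every stationary ergodic source (Section 2.2). This ties decoding speed to the value of the pseudolikelihood loss. The upper bound follows from a **finite-length guarantee** for arbitrary distributions (Section 2.3).
- For independent blocks with full support, **exact stationarity** adds one constraint to Wyner's optimization problem (Section 2.4). The constraint can raise the number of steps from two to any given number.
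- For **two modes**, a bottleneck appears when their entropy difference exceeds the value of $R$ for the mode with higher entropy (Section 2.5).

Section 3 evaluates the formulas on Ising models. The lower bounds hold for networks of any size, however they are trained.

## 2 Theoretical framework

### 2.1 Setup and notation

Let $\Omega$ be a finite vocabulary with $|\Omega|\ge2$, and let $\mathcal X=\Omega^N$. For $K\subseteq[N]$, we write $X_{-K}$ for the tokens outside $K$. Logarithms are natural, $h$ is the binary entropy function, and $D_\infty(q\|p)=\log\max_x q(x)/p(x)$.

**Definition 1 (Parallel decoder).** A *parallel decoder* is a transition matrix $P$ on $\mathcal X$ in which every row $P_x$ is a product distribution over the $N$ positions. We write $P^T_x$ for the law after $T$ steps from $x$.

**Definition 2 (Optimal mixing times).** For a distribution $p$ on $\mathcal X$ and $\epsilon>0$, let $\tau(p,\epsilon)$ be the least $T\ge1$ for which some parallel decoder satisfies
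$$\max_x D_{\rm TV}(P_x^T,p)\le\epsilon.$$
Let $\tau_{\rm ex}(p,\epsilon)$ be the least $T\ge1$ for which some parallel decoder satisfies
$$pP=p\qquad\text{and}\qquad \mathbb E_{X\sim p}\,D_{\rm TV}(P_X^T,p)\le\epsilon.$$

Thus $\tau$ is the time needed to turn any draft into a sample. The quantity $\tau_{\rm ex}$ is the time an exact sampler needs to turn one sample into a nearly independent one. As in Li et al. (2024), the same network is applied at each step and the draft is its only memory.

**Definition 3 (Refresh entropy).** A *decomposition* of $p$ is a finitely valued label $W$, jointly distributed with $X\sim p$, such that each conditional law $Q_w=\mathrm{Law}(X\mid W=w)$ is a product distribution. The *refresh entropy* of $p$ is
$$R(p)=\max_W H(X\mid W)=\max_W\mathbb E\,H(Q_W).$$

The difference $H(p)-R(p)=\min_W I(X;W)$ is Wyner's common information among $X_1,\dots,X_N$ (Wyner, 1975; Liu et al., 2010). The convex hull of the pairs $(Q,H(Q))$, over product distributions $Q$, is compact. Hence the maximum is attained and $R$ is upper semicontinuous.

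**Definition 4 (Source).** A *source* is a stationary ergodic sequence of blocks $X^{[1]},X^{[2]},\ldots\in\Omega^m$, with $m$ fixed. We write $p_n$ for the law of the first $n$ blocks, so $N=mn$, and set
$$\bar H=\lim_n \frac{H(p_n)}n,\qquad \bar R=\lim_n\frac{R(p_n)}n=\inf_n\frac{R(p_n)}n.$$

The case $m=1$ is an ordinary stationary ergodic sequence of tokens. Product distributions always factorize over tokens, whatever $m$ is.

Restricting a decomposition to two consecutive segments gives $R(p_{n+n'})\le R(p_n)+R(p_{n'})$, so the second limit exists and equals the infimum. If the blocks are i.i.d. with law $\mu$, decomposing them independently shows that $\bar R=R(\mu)$.

### 2.2 The optimal number of steps is a ratio of entropies

**Theorem 1 (Optimal parallel decoding).** *Consider a source with $\bar H>0$. If $\bar R>0$ and $0<\epsilon<1/\lceil\bar H/\bar R\rceil$, then for all large $n$,*
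$$\left\lceil \bar H/\bar R\right\rceil\ \le\ \tau(p_n,\epsilon)\ \le\ \left\lfloor \bar H/\bar R\right\rfloor+1 .$$
*If $\bar R=0$, then for every $\epsilon>0$ we have $\tau(p_n,\epsilon)\ge1/\epsilon-1$ for all large $n$.*

The two bounds coincide unless $\bar H/\bar R$ is an integer. The proof is in Appendix B.

The idea is that the rows of a stationary decoder form a decomposition of its stationary law. One step can therefore supply at most about $n\bar R$ nats of new randomness, while a fresh sample needs $n\bar H$. The upper bound shows that this is the only obstruction.

#### 2.2.1 Easier masked prediction forces slower decoding

Take $m=1$. Then $\bar H$ is the optimal autoregressive loss per token. The optimal population value of the $1$-pseudolikelihood loss converges, again by subadditivity, to
$$\bar L=\lim_N\frac1N\sum_{i=1}^N H(X_i\mid X_{-i}).$$
This is the erasure entropy of Verdú and Weissman (2008).

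**Corollary 1 (Step count from training losses).** *Let $m=1$ and $\bar R>0$. For $\epsilon$ as in Theorem 1 and all large $n$,*
$$\tau(p_n,\epsilon)\ge\bar H/\bar L .$$
*If the source is Markov of order $r$, then also $\tau(p_n,\epsilon)\le(r+1)\bar H/\bar L+1$.*

So if tokens are much easier to predict from both sides than from the left, every parallel decoder needs many steps. The proof is in Appendix B.4.

### 2.3 A finite-length guarantee for arbitrary distributions

The decoder behind Theorem 1 hashes the current draft to a label $w$ and samples the next draft from $Q_w$. The hash is chosen once and never changed. Its analysis needs no stationarity along the sequence.

Fix a decomposition of $p$ and thresholds $a,c\ge0$. Call a pair $(w,x)$ *light* if
$$p(x)\le e^{-a}\qquad\text{and}\qquad Q_w(x)\le e^{c}p(x).$$

**Theorem 2 (Hashing the draft mixes fast).** *Let $T\ge2$, $\eta\in(0,1/2]$ and $k=\lceil3\eta^{-1}\log|\mathcal X|\rceil$. Suppose that $(W,X)$ is light with probability at least $1-\eta^2$, and that*
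$$a\ \ge\ \frac{T}{T-1}\,c+\log\frac{kT}{\eta}.\tag{1}$$
*Then $\tau(p,10T\eta)\le T$.*

The proof is in Appendix A. It needs only a $kT$-wise independent hash. For i.i.d. blocks, this gives a decoder computed by a circuit of polynomial size (Remark 2).

### 2.4 Exact stationarity can be (much) more expensive

If $pP=p$, then $p(x)P_x(y)\le p(y)$ for all $x,y$. Equivalently,
$$D_\infty(P_x\|p)\le-\log p(x).\tag{2}$$
This restricts even the very unlikely outputs of a step, which total variation does not detect. Averaging (2) motivates the following definition.

**Definition 5 (Exact refresh entropy).** For $\mu$ with full support on $\Omega^m$, let
$$R_{\rm ex}(\mu)=\max\big\{H(X\mid W):\ W\text{ is a decomposition of }\mu,\ \ \mathbb E\,D_\infty(Q_W\|\mu)\le H(\mu)\big\}.$$

We call $\mathbb E D_\infty(Q_W\|\mu)$ the *cost* of $W$. The decomposition $W=X_{-i}$ has cost $H(X_{-i})<H(\mu)$, so the constraint is feasible. The maximum is attained by compactness.

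**Theorem 3 (Optimal exact parallel decoding).** *Let $\mu$ have full support on $\Omega^m$. For every $\epsilon\in(0,1)$ and all large $n$,*
$$\left\lceil\frac{H(\mu)}{R_{\rm ex}(\mu)}\right\rceil\ \le\ \tau_{\rm ex}(\mu^{\otimes n},\epsilon)\ \le\ \left\lfloor\frac{H(\mu)}{R_{\rm ex}(\mu)}\right\rfloor+1 .$$
*The upper bound is achieved by an irreducible, aperiodic decoder.*

The proof is in Appendix C. To compare the two formulas, note that every decomposition satisfies
$$H(X\mid W)=\sum_iH(X_i\mid W,X_{-i})\le\sum_iH(X_i\mid X_{-i}).\tag{3}$$
Together with the feasibility of $W=X_{-i}$, this gives
$$R(\mu)/m\ \le\ \max_iH(X_i\mid X_{-i})\ \le\ R_{\rm ex}(\mu)\ \le\ R(\mu).\tag{4}$$
Proposition 1 below shows that the factor $m$ is sharp.

### 2.5 When are multiple modes an obstacle?

Mixtures of distinct sources are not ergodic, so Theorem 1 does not cover them. A decoder can jump between distant modes in one step. However, a mode with low entropy may contain too few drafts to reach most of a mode with high entropy.

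**Theorem 4 (Threshold for two modes).** *Let $p_n=\lambda p_n^1+(1-\lambda)p_n^2$ with $\lambda\in(0,1)$. Here $p^1_n,p^2_n$ come from sources with the same block length, entropy rates $\bar H_1\le\bar H_2$, and refresh entropy rates $\bar R_1,\bar R_2>0$.*

1. *If $\bar H_2-\bar H_1<\bar R_2$, put $R_*=\min\{\bar R_1,\ \bar R_2-(\bar H_2-\bar H_1)\}$. For every $\epsilon\in(0,1)$ and all large $n$,*
$$\tau(p_n,\epsilon)\le\lfloor\bar H_1/R_*\rfloor+1.$$
2. *If $\bar H_2-\bar H_1>\bar R_2$, then for $0<\epsilon<\min\{\lambda,1-\lambda\}$,*
$$\liminf_n\tau(p_n,\epsilon)\ge(\lambda-\epsilon)(1-\lambda-\epsilon)/\epsilon .$$
*If in addition both sources have i.i.d. blocks and $\epsilon<\lambda(1-\lambda)$, then $\tau_{\rm ex}(p_n,\epsilon)\ge e^{\Omega(n)}$.*

The proof is in Appendix D.

## 3 Examples on Ising models

By Theorems 1 and 3, the following ratios are the optimal step counts, up to rounding. Proofs are in Appendix E.

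**Proposition 1 (Paths and cliques).**

1. *Ferromagnetic path. For $p_n(x)\propto\exp(J\sum_ix_ix_{i+1})$ on $\{\pm1\}^n$, as $J\to\infty$,*
$$\bar H/\bar R\sim 2J/\log2 .$$
2. *Disjoint ferromagnetic cliques. Fix $m\ge2$ and let $\mu(x)\propto\exp(J\sum_{i<j}x_ix_j)$ on $\{\pm1\}^m$. As $J\to\infty$, both $H(\mu)/R(\mu)$ and $H(\mu)/R_{\rm ex}(\mu)$ are $\Theta(e^{2J(m-1)}/J)$.*
3. *Disjoint antiferromagnetic cliques. Fix $m\ge2$ and let $\mu(x)\propto\alpha^{(x_1+\dots+x_m)^2}$ on $\{0,1\}^m$. As $\alpha\to0$,*
$$H(\mu)/R(\mu)\to1,\qquad H(\mu)/R_{\rm ex}(\mu)\to m .$$
*For small enough $\alpha$, every $\epsilon\in(0,1/2)$ and all large $n$, we have $\tau(\mu^{\otimes n},\epsilon)=2$ and $\tau_{\rm ex}(\mu^{\otimes n},\epsilon)\ge m$.*

The same coupling strength therefore costs linearly many steps on a path and exponentially many on disjoint cliques. On the cliques, one sweep of block Gibbs sampling produces an exact sample. Item 2 thus separates block updates from the entire class of parallel decoders.

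**Remark 1.** The example of Li et al. (2024) consists of one clique and a set of independent spins. Fix the parameters of the clique and let the number of independent spins grow, with bounded fields. Take $W$ to be the clique configuration. Then Theorem 2 applies with $c=O(1)$, $a=\Omega(N)$ and $T=2$. A parallel decoder mixes in two steps on that example, because the independent spins supply the randomness needed to choose a mode.

## 4 Related works

**Parallel decoding.** The class of chains we optimize over is due to Li et al. (2024). Later work on diffusion language models studies generation from a prescribed initial state. It includes unmasking schedules adapted to total and dual total correlation (Zhao and Cai, 2026) and the power of revision (Jiang et al., 2025; Zhang et al., 2026). The last two papers give two-round samplers that write a random seed and then overwrite it. Such samplers need not preserve the target or forget an arbitrary draft, so they do not bound $\tau$ or $\tau_{\rm ex}$. Conversely, our lower bounds do not apply to them.

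**Synchronous dynamics.** Parallel decoders with local rules are probabilistic cellular automata. Earlier work studies their invariant measures (Casse and Marckert, 2015), their use in approximating Gibbs measures (Dai Pra et al., 2012), and their mixing when a product measure is invariant (Marcovici and Taati, 2026). To our knowledge, the optimum over all product transitions has not been determined before. The decomposition used for the upper bound in Corollary 1 is that of the chromatic Gibbs sampler (Gonzalez et al., 2011).

**Common information.** Approximating a distribution by randomly chosen product components goes back to Wyner (1975). Inequality (3) is the known comparison with dual total correlation; see Austin (2020). Kumar et al. (2014) introduced exact common information. Yu and Tan (2020) related it to $D_\infty$ and showed that it can exceed Wyner's quantity. Those works minimize the rate of an external source of shared randomness. Here the shared randomness must be the previous sample, which leads to the different optimization problem in Definition 5.

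**Fast Markov chains.** Boyd et al. (2004) optimize mixing over chains supported on a given graph, and Chatterjee and Diaconis (2020) accelerate chains with deterministic jumps. Bordenave et al. (2018, 2019) show that sparse random chains mix at the *entropic time*, the logarithm of the number of states divided by the row entropy. Our formulas have this form. Appendix A adapts their method of bounding high moments by exposing several walks in turn.

## 5 Conclusion

For stationary ergodic sources, entropy and Wyner's common information determine the best mixing time of a parallel decoder, up to rounding. Exact stationarity and entropy differences between modes create two further obstacles, and we characterize both in the settings above.

Several questions remain. Theorem 3 covers i.i.d. blocks with full support and averages over the initial draft. We have not determined the exact optimum for general sources or worst-case drafts. Our decoders are also built by hashing, and we do not know whether training can find equally fast ones.

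---

# Supplementary Material

We use the ergodic theorem and the inequalities of Hoeffding, McDiarmid and Bernstein. We also use the Shannon–McMillan theorem: for every source and $X\sim p_n$, $-\frac1n\log p_n(X)\to\bar H$ in probability. It implies that, for fixed $b<\bar H$, sets of at most $e^{nb}$ sequences have $p_n$-mass $o(1)$, uniformly over the sets.

## A Proof of Theorem 2: Hashing the draft mixes fast

Put $\tilde Q_w(y)=Q_w(y)\mathbf 1\{(w,y)\text{ is light}\}$. By Markov's inequality, the set $G=\{w:\tilde Q_w(\mathcal X)\ge1-\eta\}$ has probability at least $1-\eta$. It therefore suffices to prove the following lemma.

**Lemma 1 (Random rows).** *Let $T,\eta,k$ be as in Theorem 2, and assume (1). Let $G$ be any set of labels with $\mathbb P(W\in G)\ge1-\eta$ and $\tilde Q_w(\mathcal X)\ge1-\eta$ for all $w\in G$. Draw labels $(w(x))_{x\in\mathcal X}$, $kT$-wise independently, from the law of $W$ given $W\in G$. With probability at least $1-1/|\mathcal X|$, the decoder $P_x=Q_{w(x)}$ satisfies $\max_xD_{\rm TV}(P^T_x,p)\le10T\eta$.*

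*Proof.* Set $\theta=kTe^{c-a}$. By (1), $\theta\le\eta e^{-c/(T-1)}$. Hence
$$\theta\le\eta,\qquad e^c\theta^{T-1}\le\eta.\tag{A.1}$$
Let $\bar q=\mathbb E[\tilde Q_W\mid W\in G]$. Since $\mathbb EQ_W=p$ and $1/(1-\eta)\le1+2\eta$,
$$\bar q(y)\le(1+2\eta)p(y),\qquad \bar q(y)\le2e^{-a},\qquad\tilde Q_w(y)\le e^{c-a}.\tag{A.2}$$
Define
$$Z(x,y)=\sum\ \prod_{t=0}^{T-1}\tilde Q_{w(x_t)}(x_{t+1}),$$
where the sum is over paths $x=x_0,x_1,\dots,x_T=y$ in which $x_0,\dots,x_{T-1}$ are distinct. Then $Z(x,y)\le P^T_x(y)$.

**Step 1: these paths carry most of the mass.** Each step excludes at most $T$ earlier states. It therefore retains mass at least $1-\eta-Te^{c-a}\ge1-2\eta$. For every choice of labels,
$$\sum_yZ(x,y)\ge1-2T\eta.\tag{A.3}$$

**Step 2: revealing a few labels has little effect.** Fix $S\subseteq\mathcal X$ with $|S|\le kT$ and condition on the labels of $S$. For now, take all labels to be independent. Let $M$ be the substochastic matrix whose row $v$ is $\tilde Q_{w(v)}$ for $v\in S$ and $\bar q$ otherwise. A path uses each state's label at most once, so the conditional expectation of $Z(x,y)$ is at most $M^T(x,y)$.

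By (A.2), $M(v,S)\le\theta$ for $v\in S$, and $M(v,S)\le2\theta e^{-c}$ otherwise. Thus $s_t=M^t(x,S)$ satisfies $s_{t+1}\le\theta s_t+2\theta e^{-c}$. Since $s_0\le1$ and $\theta\le1/2$,
$$s_{T-1}\le\theta^{T-1}+4\theta e^{-c}.$$
Splitting according to whether the last step starts in $S$, and using (A.1), we get
$$M^T(x,y)\le\bar q(y)+s_{T-1}e^cp(y)\le(1+7\eta)p(y).$$

**Step 3: high moments.** For $1\le j\le k$, expand $Z(x,y)^{j-1}$ as a sum over tuples of paths. Each term depends on the labels of a fixed set of at most $kT$ states. Conditioning on these labels and applying Step 2 gives
$$\mathbb EZ(x,y)^j\le(1+7\eta)p(y)\,\mathbb EZ(x,y)^{j-1}.$$
So $\mathbb EZ(x,y)^k\le((1+7\eta)p(y))^k$. Each term of $Z(x,y)^k$ involves at most $kT$ labels, so the same bound holds under $kT$-wise independence.

We have $e^{-\eta k}\le|\mathcal X|^{-3}$. By Markov's inequality and a union bound, with probability at least $1-1/|\mathcal X|$,
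$$Z(x,y)\le e^\eta(1+7\eta)p(y)\le(1+16\eta)p(y)\quad\text{for all }x,y.$$
On this event, (A.3) gives
$$1-D_{\rm TV}(P_x^T,p)=\sum_y\min\{P^T_x(y),p(y)\}\ge\frac{1-2T\eta}{1+16\eta}\ge1-10T\eta.\qquad\blacksquare$$

**Remark 2 (Polynomial size).** The proof uses only that the labels lie in $G$ and satisfy $\bar q\le(1+2\eta)p$. If $\mathbb P(W\in G)\ge1-\eta/2$, their law on $G$ may therefore be changed by $\eta e^{-c}$ in total variation.

For i.i.d. blocks, decompose the blocks independently, and let $G$ consist of the label sequences whose empirical frequencies are close to their expectations. Rejection sampling then reaches the required accuracy from a seed of polynomial length. Take the seed for $x$ to be the value at $x$ of a random polynomial of degree less than $kT$ over a sufficiently large binary field. Fixing a successful polynomial gives a circuit of size $\mathrm{poly}(N)$, for fixed $\mu,T,\eta$.

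## B Proof of Theorem 1: Optimal parallel decoding

### B.1 Three lemmas

**Lemma 2 (Product distributions concentrate).** *For each $\delta>0$ there is $\kappa>0$ such that every product distribution $Q$ on $\Omega^{mn}$ gives mass at least $1-e^{-\kappa n}$ to some set of at most $e^{H(Q)+\delta n}$ sequences.*

*Proof.* Choose $\sigma\in(0,1)$ with $-m\log(1-\sigma)=\delta/2$. Let $Q'$ be the product distribution with marginals $(1-\sigma)Q_i+\sigma/|\Omega|$. Under $Q$, the variable $-\log Q'(X)$ is a sum of $mn$ independent terms in $[0,\log(|\Omega|/\sigma)]$. Its mean is at most $H(Q)+\delta n/2$. By Hoeffding's inequality, the set $\{x:Q'(x)\ge e^{-H(Q)-\delta n}\}$ has the required mass, and it has the required size. $\blacksquare$

**Lemma 3 (Rows that produce typical text have low entropy).** *Fix a source and $\delta>0$. There are sets $A_n$ with $p_n(A_n)\to1$ and a constant $\kappa>0$ such that, for large $n$, every product distribution $Q$ satisfies:*

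1. *$Q(A_n)\le e^{-\kappa n}$ or $H(Q)\le n(\bar R+\delta)$.*
2. *There is a set $S(Q)$ with $|S(Q)|\le e^{n(\bar R+2\delta)}$ and $Q(A_n\setminus S(Q))\le e^{-\kappa n}$.*

*For i.i.d. blocks, $p_n(A_n^c)\le e^{-\Omega(n)}$.*

*Proof.* Choose $\ell$ with $R(p_\ell)\le\ell(\bar R+\delta/4)$, taking $\ell=1$ for i.i.d. blocks. By upper semicontinuity, there is $\zeta>0$ such that
$$\|q-p_\ell\|_\infty\le2\zeta\ \Longrightarrow\ R(q)\le\ell(\bar R+\delta/2).$$
Let $F(x)$ be the empirical distribution of the $n-\ell+1$ windows of $\ell$ consecutive blocks in $x$. Put $A_n=\{x:\|F(x)-p_\ell\|_\infty\le\zeta\}$. The claims about $p_n(A_n)$ follow from the ergodic theorem and Hoeffding's inequality.

Let $\bar Q=\mathbb E_QF(X)$. Changing one block changes each entry of $F$ by at most $\ell/(n-\ell+1)$. If $\|\bar Q-p_\ell\|_\infty>2\zeta$, McDiarmid's inequality therefore gives $Q(A_n)\le e^{-\kappa n}$.

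Otherwise, note that $\bar Q$ is the uniform mixture of the window marginals of $Q$, which are product distributions. Their average entropy is thus at most $R(\bar Q)\le\ell(\bar R+\delta/2)$. All but at most $2\ell$ blocks lie in exactly $\ell$ windows, so
$$H(Q)\le n(\bar R+\delta/2)+2\ell m\log|\Omega|.$$
This proves item 1. For item 2, take $S(Q)=\emptyset$ in the first case and use Lemma 2 in the second, decreasing $\kappa$ if needed. $\blacksquare$

**Lemma 4 (Counting reachable drafts).** *Fix a source, $T\ge1$ and $b\ge0$ with $Tb<\bar H$. Let $(X^{(t)})$ be a stationary chain with transition matrix $P$ and marginal law $\pi$. For any sets $S_x$ with $|S_x|\le e^{nb}$,*
$$\mathbb E_{X\sim\pi}D_{\rm TV}(P_X^T,p_n)\ge1-T\,\mathbb P\big(X^{(1)}\notin S_{X^{(0)}}\big)-o(1),$$
*where $o(1)$ is uniform over the chain and the sets.*

*Proof.* Let $U_x$ be the set of endpoints of paths $x=x_0,\dots,x_T$ with $x_{t+1}\in S_{x_t}$ for all $t$. Then $|U_x|\le e^{nTb}$, so $p_n(U_x)=o(1)$. By stationarity and a union bound,
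$$\mathbb E_{X\sim\pi} P^T_X(U_X)\ge1-T\,\mathbb P(X^{(1)}\notin S_{X^{(0)}}).\qquad\blacksquare$$

### B.2 Lower bound

Fix $T$ with $T\bar R<\bar H$, and choose $\delta>0$ with $T(\bar R+2\delta)<\bar H$. Suppose that a decoder satisfies $\max_xD_{\rm TV}(P^T_x,p_n)\le\epsilon$. Let $\pi$ be any stationary law of $P$. Since $\pi=\pi P^T$, we have $D_{\rm TV}(\pi,p_n)\le\epsilon$.

Take $S_x=S(P_x)$ from Lemma 3. Then
$$\mathbb P(X^{(1)}\notin S_{X^{(0)}})\le\pi(A_n^c)+e^{-\kappa n}\le\epsilon+o(1).$$
Lemma 4 gives $(T+1)\epsilon\ge1-o(1)$.

If $\bar R>0$, then $T+1\le\lceil\bar H/\bar R\rceil$, which contradicts the assumption on $\epsilon$ for large $n$. If $\bar R=0$, the inequality rules out every $T<1/\epsilon-1$. In both cases only finitely many values of $T$ need to be excluded.

### B.3 Upper bound

Let $W$ be an optimal decomposition of $p_n$, and put $V_n=H(Q_W)/n$. By Lemma 3, for every $\delta>0$,
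$$\mathbb P(V_n>\bar R+\delta)\le p_n(A_n^c)+e^{-\kappa n}\to0.$$
Since $V_n$ is bounded, $\mathbb E(V_n-\bar R)_+\to0$. Also $\mathbb EV_n=R(p_n)/n\ge\bar R$, so $\mathbb E|V_n-\bar R|\to0$.

Given $W$, the variable $-\log Q_W(X)$ has mean $nV_n$ and is a sum of $N$ independent terms. Each term has second moment at most $|\Omega|$, because $t\log^2t\le1$ on $[0,1]$. Chebyshev's inequality and the Shannon–McMillan theorem now give
$$-\tfrac1n\log Q_W(X)\to\bar R,\qquad-\tfrac1n\log p_n(X)\to\bar H\quad\text{in probability}.\tag{B.1}$$

Let $T=\lfloor\bar H/\bar R\rfloor+1\ge2$, and choose $\delta>0$ with $T(\bar R-2\delta)>\bar H$. Set
$$a=n(\bar H-\delta),\qquad c=n(\bar H-\bar R+\delta),\qquad\eta=\epsilon/(10T).$$
By (B.1), $(W,X)$ is light with probability tending to one. Moreover,
$$a-\frac T{T-1}c=\frac{T(a-c)-a}{T-1}=\Omega(n),$$
while $\log(kT/\eta)=O(\log n)$. Theorem 2 applies for large $n$. $\blacksquare$

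### B.4 Proof of Corollary 1

Inequality (3) gives $\bar R\le\bar L$.

For a Markov source of order $r$, the law $p_n$ is a product of factors that each involve at most $r+1$ consecutive tokens. Let $K$ be a residue class of positions modulo $r+1$. The tokens in $K$ are independent given $W=X_{-K}$, and
$$H(X\mid W)=\sum_{i\in K}H(X_i\mid X_{-i}).$$
Averaging over the classes gives $\bar R\ge\bar L/(r+1)$. Now apply Theorem 1. $\blacksquare$

## C Proof of Theorem 3: Optimal exact parallel decoding

Write $p=\mu^{\otimes n}$, $H=H(\mu)$, $R_{\rm ex}=R_{\rm ex}(\mu)$ and $\mu_*=\min_u\mu(u)>0$.

### C.1 Lower bound

Fix $T$ with $TR_{\rm ex}<H$, and choose $\delta>0$ with $T(R_{\rm ex}+2\delta)<H$. Let $\mathcal C$ be the convex hull of the triples $(q,H(q),D_\infty(q\|\mu))$ over product distributions $q$ on $\Omega^m$. This set is compact. Let $A_n$ contain the sequences whose block frequencies are within $\zeta$ of $\mu$ in the sup norm, with $\zeta>0$ chosen below.

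Suppose $pP=p$. Take $x\in A_n$, and let $\bar Q$ be the average of the $n$ block marginals of $P_x$. There are two cases.

If $\|\bar Q-\mu\|_\infty>2\zeta$, Hoeffding's inequality gives $P_x(A_n)\le e^{-\Omega(n)}$. Set $S_x=\emptyset$.

Otherwise, we use that entropy and $D_\infty$ are additive over blocks, so
$$\big(\bar Q,\ H(P_x)/n,\ D_\infty(P_x\|p)/n\big)\in\mathcal C.$$
The first coordinate is within $2\zeta$ of $\mu$. By (2) and $x\in A_n$, the third is at most $H+O(\zeta)$. For small enough $\zeta$, compactness of $\mathcal C$ and Definition 5 force the second coordinate to be at most $R_{\rm ex}+\delta$. Let $S_x$ be the set given by Lemma 2. It has size at most $e^{n(R_{\rm ex}+2\delta)}$.

For $x\notin A_n$, set $S_x=\emptyset$. Then
$$\mathbb P(X^{(1)}\notin S_{X^{(0)}})\le2p(A_n^c)+e^{-\Omega(n)}=o(1).$$
Lemma 4 gives $\mathbb E_pD_{\rm TV}(P^T_X,p)\ge1-o(1)$, which proves the lower bound.

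### C.2 Upper bound

Let $T=\lfloor H/R_{\rm ex}\rfloor+1\ge2$. We give most states the random rows of Lemma 1. The remaining states, of total mass about $1/n$, will cancel the stationarity error. We call a quantity *negligible* if its absolute value is at most $e^{-\Omega(\sqrt n)}$, uniformly in its arguments.

**Step 1: a decomposition with slack.** Start with a decomposition of $\mu$ that attains $R_{\rm ex}$. Mix in two others with small positive weights, and let the label record which one is used. The first is $W=X_{-1}$, whose cost is less than $H$. The second is $W=X$, whose cost equals $H$; we give it weight $\gamma$ and say that it *reveals* the block.

For small weights, the resulting decomposition has conditional entropy $r>H/T$ and cost $d<H$. Fix $\delta>0$ such that
$$T(r-2\delta)>H,\qquad d+4\delta<H.$$

Let $s=\lceil\sqrt n\rceil$. Call the first token of each of the first $s$ blocks a *selector*, and let $Y$ denote all the other tokens. A *fiber* is a set $\{Y=y\}$. The conditional law $p(\cdot\mid y)$ is a product distribution. Its atoms are at most $\rho=(1-\mu_*)^s$, which is negligible.

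Decompose $p$ using the label $\mathbf W$ that consists of the non-selector tokens of the first $s$ blocks, together with labels for blocks $s+1,\dots,n$ drawn independently as above. The ratio $Q_{\mathbf w}(x)/p(x)$ depends on $x$ only through $y$.

Set $a=n(H-\delta)$, $c=n(H-r+\delta)$ and $\eta=1/n$. Condition (1) holds for large $n$. Let $G$ be the set of labels $\mathbf w$ such that:

- (G1) $\tilde Q_{\mathbf w}(\mathcal X)\ge1-\eta$;
- (G2) $D_\infty(Q_{\mathbf w}\|p)\le n(d+\delta)$;
- (G3) the sum of $-\log\mu(x^{[j]})$ over the revealed blocks $j>s$ is at least $\gamma n(H-\delta)$.

The first $s$ blocks contribute $O(\sqrt n)$ to each relevant logarithm, and the others contribute bounded i.i.d. terms. Hoeffding's inequality, followed by Markov's inequality for (G1), gives $\mathbb P(\mathbf W\in G)\ge1-e^{-\Omega(n)}$.

Define
$$g(y)=\mathbb P(\mathbf W\in G\mid X=x)=\sum_{\mathbf w\in G}\mathbb P(\mathbf W=\mathbf w)\frac{Q_{\mathbf w}(x)}{p(x)}.$$
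Call a fiber *heavy* if $\sum_{j>s}-\log\mu(x^{[j]})<n(H-2\delta)$ on it. Given $X$, each block $j>s$ is revealed independently with probability $\gamma$. So (G3) and Hoeffding's inequality show that $g$ is negligible on heavy fibers. Every state in a non-heavy fiber has $p(x)\le e^{-n(H-2\delta)}$.

**Step 2: assigning the rows.** For $j\in[n]$, a *$j$-cell* $\Gamma=(j,z,u)$ is the set of sequences whose block $j$ equals $u$ and whose non-selector tokens outside block $j$ equal $z$. Cells with different indices $j$ are regarded as distinct. For each $j$, the $j$-cells partition each fiber. A cell in fiber $y$ satisfies
$$p(\Gamma)=p(z)\mu(u),\qquad p(\Gamma\mid y)\ge\mu_*.$$

Two $j$-cells are *adjacent* if they have the same $z$ and their values of $u$ differ in one token. Each cell has $\Delta=m(|\Omega|-1)$ neighbors. For adjacent cells, $p(\cdot\mid\Gamma)$ and $p(\cdot\mid\Gamma')$ are product distributions that differ in a single factor. Every mixture of the two is therefore a product distribution.

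Let $\beta=1/(n^2\Delta)$. Inside each fiber $y$, choose the following disjoint sets, with the stated target masses under $p(\cdot\mid y)$:

- A *bucket* $B(\Gamma,\Gamma')$ for every cell $\Gamma$ in the fiber and every neighbor $\Gamma'$, with target $\beta p(\Gamma\mid y)$. The bucket need not lie in $\Gamma$.
- A set of *active* states, with target $(1-1/n)g(y)$ if the fiber is not heavy, and target zero otherwise.

The bucket targets sum to $n\Delta\beta=1/n$, so all the targets sum to at most one. Filling the sets greedily meets each target from below to within $\rho$. Call the remaining states *idle*. Since $\mathbb Eg(Y)=\mathbb P(\mathbf W\in G)$, the set $A$ of all active states satisfies
$$p(A)=(1-1/n)\,\mathbb P(\mathbf W\in G)+\text{negligible}.\tag{C.1}$$

Draw independent labels $\mathbf w(x)$ from the law of $\mathbf W$ given $\mathbf W\in G$. With parameters $t=t(\Gamma,\Gamma')\in[0,1]$ still to be chosen, define
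$$P_x=\begin{cases}Q_{\mathbf w(x)}&\text{if }x\text{ is active},\\ (1-t)\,p(\cdot\mid\Gamma)+t\,p(\cdot\mid\Gamma')&\text{if }x\in B(\Gamma,\Gamma'),\\ p(\cdot\mid y)&\text{if }x\text{ is idle and lies in fiber }y.\end{cases}$$
Every row is a product distribution.

**Step 3: the relative error is negligible at every state.** First set all $t=0$. The density $(pP)(x)/p(x)$ has three contributions.

The active states contribute
$$\sum_{x'\in A}p(x')\,Q_{\mathbf w(x')}(x)/p(x),$$
which is a function of $y$. The terms are independent and nonnegative. By (G2), each is at most $e^{-n(H-2\delta)+n(d+\delta)}\le e^{-\delta n}$. The mean of the sum is $p(A)g(y)/\mathbb P(\mathbf W\in G)\le2$, so its variance is at most $2e^{-\delta n}$. By Bernstein's inequality, a deviation larger than $e^{-\delta n/4}$ has probability at most $2\exp(-\Omega(e^{\delta n/2}))$.

We can therefore fix labels for which no fiber has such a deviation and the conclusion of Lemma 1 holds. By (C.1), the active contribution is then $(1-1/n)g(y)$, up to a negligible function of $y$.

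The idle states contribute their conditional mass in the fiber. This is $(1-1/n)(1-g(y))$, up to a negligible function of $y$.

For each $j$, the buckets with index $j$ contribute $\sum_{\Gamma'}p(B(\Gamma,\Gamma'))/p(\Gamma)$ on the $j$-cell $\Gamma$. This is $1/n^2$, up to a negligible function of the $j$-cell.

The main terms add up to one. Hence
$$pP/p-1=e_0+\sum_{j=1}^ne_j,$$
where $e_0$ is a function of $Y$, each $e_j$ is constant on $j$-cells, and all of them are negligible.

**Step 4: cancelling the error.** Expectations in this step are under $p$. Put $\phi=e_0+\sum_j\mathbb E[e_j\mid Y]$. This is a function of $Y$, and it has mean zero because $pP$ is a probability distribution. Define
$$f_j=e_j-\mathbb E[e_j\mid Y]+\mathbb E[\phi\mid X^{[1]},\dots,X^{[j]}]-\mathbb E[\phi\mid X^{[1]},\dots,X^{[j-1]}].$$
Then $pP/p-1=\sum_jf_j$, and each $f_j$ is negligible.

Since the blocks are independent, the conditional expectations of $\phi$ are functions of $Y$. So $f_j$ is constant on $j$-cells. Moreover, $\mathbb E[e_j\mid Y]$ averages $e_j$ only over the selector of block $j$, if there is one. Both differences in the definition of $f_j$ therefore average to zero over block $j$. That is, for every $j$ and $z$,
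$$\sum_u\mu(u)f_j(z,u)=0.\tag{C.2}$$

Fix $j$ and $z$. The cells $(j,z,u)$ form a connected graph under adjacency. By (C.2), routing along a spanning tree gives a nonnegative flow $F(\Gamma,\Gamma')$ on directed edges whose net inflow at each $\Gamma$ is $-p(\Gamma)f_j(\Gamma)$. Every edge carries at most $p(z)\max|f_j|$. Add $\beta\mu_*p(z)/4$ to the flow in both directions of every edge of the graph. This leaves the net inflows unchanged.

For large $n$,
$$p(B(\Gamma,\Gamma'))\ge(\beta-\rho/\mu_*)\,p(\Gamma)\ge\beta\mu_*p(z)/2>F(\Gamma,\Gamma')>0.$$
Set $t(\Gamma,\Gamma')=F(\Gamma,\Gamma')/p(B(\Gamma,\Gamma'))\in(0,1)$. Compared with $t=0$, the measure $pP$ changes by
$$\sum_{\Gamma,\Gamma'}F(\Gamma,\Gamma')\big(p(\cdot\mid\Gamma')-p(\cdot\mid\Gamma)\big)=-p\sum_jf_j .$$
Thus $pP=p$ exactly.

**Step 5: mixing and ergodicity.** Let $P'$ have rows $Q_{\mathbf w(x)}$ at all states. By Lemma 1, it is within $10T/n$ of $p$ after $T$ steps from any state. Couple the chains $P$ and $P'$ from a common initial state drawn from $p$, so that they agree until they visit a state outside $A$. Stationarity of $P$ and (C.1) give
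$$\mathbb E_pD_{\rm TV}(P^T_X,p)\le10T/n+T\,p(A^c)=O(1/n).$$

Finally, every state is recurrent because $p$ is stationary and has full support. The support of any row therefore lies in one cyclic subclass of one communicating class. Two sequences that differ in one token lie in adjacent cells, so both belong to the support of a bucket row. Since the Hamming graph is connected, $P$ is irreducible and aperiodic. $\blacksquare$

## D Proof of Theorem 4: Threshold for two modes

**Part 1.** Let the label consist of the mode $j$ and an optimal label for $p^j_n$. Under $p_n^j$, Markov's inequality shows that, with probability tending to one,
$$\min\{\lambda,1-\lambda\}\,p_n^j(X)\le p_n(X)\le n\,p_n^j(X).$$
We have $\max_j(\bar H_j-\bar R_j)=\bar H_1-R_*$. Apply (B.1) within each mode. For every small $\delta>0$, the pair $(W,X)$ is then light with probability tending to one for
$$a=n(\bar H_1-\delta),\qquad c=n(\bar H_1-R_*+\delta).$$
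For $T=\lfloor\bar H_1/R_*\rfloor+1$ and small enough $\delta$, Theorem 2 applies as in Appendix B.3.

**Part 2.** Choose $\delta>0$ with $\bar H_1+\bar R_2+5\delta<\bar H_2$. Take $A_n$, $S(\cdot)$ and $\kappa$ from Lemma 3 for the second source. Given a decoder $P$, define
$$D_1=\{x:p_n^1(x)\ge e^{-n(\bar H_1+\delta)}\},\qquad S=\bigcup_{x\in D_1}S(P_x),$$
$$D_2=\{x\in A_n\setminus S:\ p_n^2(x)\le e^{-n(\bar H_2-\delta)}\},\qquad D=\mathcal X\setminus(D_1\cup D_2).$$
We have $|D_1|\le e^{n(\bar H_1+\delta)}$ and $|S|\le e^{n(\bar H_1+\bar R_2+3\delta)}$. Consequently $p_n(D_1)\to\lambda$, and
$$p_n(D)\le p^1_n(D_1^c)+p_n^2(A_n^c)+p_n^2\{x:p_n^2(x)>e^{-n(\bar H_2-\delta)}\}+e^{-\delta n}=o(1).$$
This bound does not depend on $P$. For i.i.d. blocks, it is exponentially small by Hoeffding's inequality.

For $x\in D_1$, Lemma 3 gives $P_x(D_2)\le e^{-\kappa n}$. A stationary chain with marginal $\pi$ thus moves from $D_1$ to its complement at a given step with probability at most $\pi(D)+e^{-\kappa n}$. Hence
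$$\mathbb P(X^{(0)}\in D_1,\ X^{(T)}\notin D_1)\le T\big(\pi(D)+e^{-\kappa n}\big).\tag{D.1}$$

Suppose $\max_xD_{\rm TV}(P_x^T,p_n)\le\epsilon$. Then $\pi$ is within $\epsilon$ of $p_n$, so $\pi(D)\le\epsilon+o(1)$. The left side of (D.1) is at least $(\lambda-\epsilon)(1-\lambda-\epsilon)-o(1)$. This proves the bound on $\tau$.

For an exact decoder with average error at most $\epsilon$, take $\pi=p_n$. The left side of (D.1) is at least $\lambda(1-\lambda)-\epsilon-o(1)$. For i.i.d. blocks, the right side is at most $Te^{-\Omega(n)}$. $\blacksquare$

## E Proof of Proposition 1: Paths and cliques

### E.1 Ferromagnetic path

The source is the symmetric Markov chain with flip probability $\alpha=1/(1+e^{2J})$. Its entropy rate is $h(\alpha)\sim2J\alpha$, so it suffices to show that $\bar R\sim\alpha\log2$.

A spin whose two neighbors disagree is conditionally uniform. Hence $\bar L\ge2\alpha(1-\alpha)\log2$, and Appendix B.4 gives $\bar R\ge\alpha(1-\alpha)\log2$.

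For the upper bound, fix $\ell$. Split the interior of the path into intervals $B$ of length $\ell$, leaving out $O(\ell)$ positions. Conditionally on $X_{-B}$, a decomposition of $p_n$ gives a decomposition of the law of $X_B$. Therefore
$$H(X\mid W)\le\sum_BH(X_B\mid W,X_{-B})+O(\ell)\le\sum_B\mathbb E\,R\big(\mathrm{Law}(X_B\mid X_{-B})\big)+O(\ell).$$

If the two spins bordering $B$ agree, all spins in $B$ equal them except with probability $O(\alpha^2)$. The conditional entropy is then $o(\alpha)$.

The bordering spins disagree with probability at most $(\ell+1)\alpha$. In that case, as $\alpha\to0$, the conditional law converges to the uniform law on the $\ell+1$ monotone patterns joining them. A product distribution supported on these patterns has at most one random coordinate. By upper semicontinuity, the conditional refresh entropy is at most $\log2+o(1)$.

Thus $\bar R\le(1+1/\ell+o(1))\,\alpha\log2$. Letting $\ell\to\infty$ after $\alpha\to0$ completes the proof.

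### E.2 Ferromagnetic cliques

Put $\beta=e^{-2J(m-1)}$. A non-constant configuration has at least $m-1$ disagreeing pairs, so these configurations have total probability $O(\beta)$. In particular, $H(\mu)\to\log2$.

If all spins other than $i$ agree, spin $i$ differs from them with probability $\beta/(1+\beta)$. Hence
$$H(X_i\mid X_{-i})=(1+o(1))\,h(\beta)+O(\beta)=\Theta(J\beta).$$
The claim follows from (4).

### E.3 Antiferromagnetic cliques

Put $L=\log(1/\alpha)$ and $|x|=\sum_ix_i$. The normalizing constant is $Z=1+m\alpha+O(\alpha^4)$, so
$$H(\mu)=\log Z+L\,\mathbb E|X|^2\sim m\alpha L.$$

**The unconstrained problem.** The event $|X|\le1$ has probability $1-O(\alpha^4)$. Conditioned on it, $\mu$ is the uniform mixture of $m$ product distributions. In the $i$-th one, token $i$ is Bernoulli with mean $m\alpha/(1+m\alpha)$ and all other tokens are zero. Using point masses for the remaining configurations gives $R(\mu)\ge(1-o(1))m\alpha L$.

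Also $R(\mu)<H(\mu)$. Indeed, equality would make $W$ independent of $X$, and $\mu$ is not a product distribution. So $H(\mu)/R(\mu)$ tends to one from above, and Theorem 1 gives $\tau=2$.

**The constrained problem.** Take any decomposition with cost at most $H(\mu)$. Let $q_i=Q_W(x_i=1)$ and $q=\max_iq_i$, and put $\bar\alpha=\mathbb Eq_i\sim\alpha$. Summing the inequality $Q_W\le e^{D_\infty(Q_W\|\mu)}\mu$ over $\{x_i=1\}$, and using $D_\infty\ge0$, gives
$$\mathbb E\log_+(q/\bar\alpha)\le H(\mu).\tag{E.1}$$

Fix $\delta\in(0,1/2)$. For small $\alpha$, the concave function $v\mapsto\log(v/\bar\alpha)-vL/(2\delta)$ is positive at both endpoints of $[(1+\delta)\bar\alpha,\delta]$, and hence on the whole interval. Whenever $q\le\delta$, it follows that
$$q\le(1+\delta)\bar\alpha+\frac{2\delta}L\log_+(q/\bar\alpha).\tag{E.2}$$
Furthermore, $\sum_iq_i\le q+\sum_{i<j}\sqrt{q_iq_j}$, and
$$\mathbb E\sqrt{q_iq_j}\le\sqrt{\mu(x_i=x_j=1)}=O(\alpha^2).$$
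Combining these bounds with (E.1) and (E.2) gives
$$\sigma:=\mathbb E\Big[\mathbf 1\{q\le\delta\}\sum_iq_i\Big]\le(1+3m\delta+o(1))\,\alpha .$$

By concavity of $h$, the labels with $q\le\delta$ contribute at most
$$m\,h(\sigma/m)\le(1+3m\delta+o(1))\,\alpha L$$
to $H(X\mid W)$. The other labels have probability at most $m\bar\alpha/\delta$, so they contribute $O(\alpha)$. These estimates are uniform over feasible decompositions.

Letting $\delta\to0$ after $\alpha\to0$ gives $R_{\rm ex}(\mu)\le(1+o(1))\alpha L$. The matching lower bound follows from (4). Hence $H(\mu)/R_{\rm ex}(\mu)\to m$. For small $\alpha$ this ratio exceeds $m-1$, and Theorem 3 gives $\tau_{\rm ex}\ge m$. $\blacksquare$
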